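\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\varphi}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}

\begin{document}
\title{Variational inequalities of polyhedral set-optimization\\ and the polynomial hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crespi and Schrage attached eight variational inequalities to a convex set-optimization problem and proved that the set-valued ones agree with the scalarized ones under regularity assumptions. We measure how far apart they are without these assumptions. For polyhedral convex functions with bounded domain, given by rational linear inequalities with auxiliary variables, we determine for all eight the complexity of verifying a solution and of deciding solvability. With $q=2,3,4$ criteria, solvability of the set-valued Minty inequality for minimizers is $\Sigma_q^p$-complete and verification is $\Pi_{q-1}^p$-complete. Further criteria add nothing, and for ordering cones with nonempty interior the growth stops at $q=3$. The scalarized version is always solvable, and its verification is $\Theta_2^p$-complete for every $q\ge2$. So for $q\geq 3$ no polynomial-time reformulation turns the first inequality into the second, unless the polynomial hierarchy collapses.
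\end{abstract}

\section{Introduction}

Variational inequalities became optimality conditions for vector optimization through the work of Giannessi (see \cite{Gi}). Crespi and Schrage \cite{CS} carried them over to convex set-optimization with the solution concept of \cite{HL}, which asks for attainment of the infimum and for minimality. For each of these two properties they state a Stampacchia and a Minty inequality, once with a set-valued derivative and once with the derivatives of the linear scalarizations. Several implications among these eight conditions go one way only, and two of the set-valued inequalities are matched with their scalarized versions only under an assumption called strong regularity. Later papers treat generalized convexity \cite{CHS} and weak minimizers \cite{CRS}. One may hope to replace strong regularity by a simple necessary and sufficient condition, or to avoid it by rewriting the problem.

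We prove lower bounds which limit both kinds of improvement. We work with polyhedral convex functions, the class studied algorithmically in \cite{LS,Lo}. The domain is bounded and the graph is given as a projection of a rational polyhedron. For each inequality we find the exact complexity of verification and of solvability. The main result concerns the set-valued Minty inequality for minimizers. Its solvability is $\Sigma_2^p$-complete for two criteria, $\Sigma_3^p$-complete for three, and $\Sigma_4^p$-complete for four or more. The first two bounds hold for the Pareto cone. The last uses a cone with empty interior, and for cones with interior points the problem stays in $\Sigma_3^p$. In the same class the scalarized Minty inequality is always solvable. We deduce that every exact condition for the two to agree at a given point is $\Pi_3^p$-hard to check.

We know of no earlier complexity result for these inequalities. The closest lower bounds concern inclusion between projected polyhedra, which is $\coNP$-hard when the dimension is part of the input \cite{FO,Ke}. Linear programming is known to reach the higher levels of the hierarchy when further decision makers are added \cite{Je,SC2}. Here there is a single convex problem, and the level is governed by the dimension of the image space. Several tools are borrowed. Sugishita and Carvalho \cite{SC1} store many Boolean variables in one parameter of a linear program. Splitting a piecewise linear computation into two concave ones is familiar from neural networks \cite{ZNL,HeLo}. Our polygon combines a cube of Klee--Minty type \cite{KM} with the sawtooth expansion of the parabola \cite{Ya}. The passage from real to rational quantifiers goes back to Sontag \cite{So}, and certificates of Helly type are used in robust linear programming \cite{PKGH}.

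Section 2 rewrites the inequalities for polyhedral functions and constructs set-valued functions from Boolean circuits. Section 3 contains the classification, first for infimizers and then for minimizers. Section 4 compares it with the vector case and shows, without any complexity assumption, that the finite set of scalarizations in the Minty principle of \cite{CS} may have to be exponentially large.

\section{Preliminaries}

\subsection{Polyhedral set-valued functions}

Let $X=\R^n$ and $Z=\R^q$. We call $q\ge 2$ the number of criteria. An \emph{instance} consists of rational data $A,B,D,\delta$, which define
\begin{equation}\label{eq:f}
f(x)=\{z\in Z\mid \exists y:\ Ax+Bz+Dy\le\delta\},
\end{equation}
and of rational generators of an ordering cone $C\neq Z$. All nonempty values of $f$ have the recession cone $K=\{z\mid\exists y:\ Bz+Dy\le0\}$. We always assume that $C\subseteq K$ and that $\dom f=\{x\mid f(x)\neq\emptyset\}$ is nonempty and bounded. Thus $f$ is a convex function into the lattice $\mathcal G(Z,C)$ of \cite{CS}, which is ordered by $\supseteq$.

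A point $\bar x\in\dom f$ is a \emph{minimizer} if $f(x)\supseteq f(\bar x)$ implies $f(x)=f(\bar x)$. The set $\{\bar x\}$ is an \emph{infimizer} if $f(\bar x)\supseteq f(x)$ for all $x$.

Let $\Lambda$ be the set of vertices of $\{\lambda\ge0\mid D^T\lambda=0,\ \sum_i\lambda_i=1\}$. Its elements have polynomial encoding length. By Farkas' lemma,
\begin{equation}\label{eq:farkas}
z\in f(x)\iff\forall\lambda\in\Lambda:\ \lambda^T(Ax+Bz)\le\lambda^T\delta,
\end{equation}
and the vectors $B^T\lambda$ generate the polar cone $K^-$. We call $\lambda$ \emph{active at $x$} if its inequality is an equation for some $z\in f(x)$. This can be tested by linear programming.

The scalarizations of $f$ are $\vp_{z^*}(x)=\inf\{-z^*(z)\mid z\in f(x)\}$. On $\dom f$ they are finite, convex and piecewise linear if $z^*\in K^-$, and equal to $-\infty$ otherwise. For $x,x'\in\dom f$,
\begin{equation}\label{eq:incl}
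f(x)+z\subseteq f(x')\iff\forall z^*\in K^-:\ \vp_{z^*}(x')\le\vp_{z^*}(x)-z^*(z),
\end{equation}
and by \eqref{eq:farkas} it suffices to test the functionals $B^T\lambda$.

\subsection{Derivatives and variational inequalities}

For a convex function, the set-valued derivative of \cite[Section 2.3]{CS} is
\[
f'(x,u)=\operatorname{cl}\bigcup_{t>0}\{z\mid f(x)+tz\subseteq f(x+tu)\}.
\]

\begin{lemma}\label{lem:der}
For $x\in\dom f$, $u\in X$ and $z\in Z$ the following are equivalent.
\begin{enumerate}[(a)]
\item $z\in f'(x,u)$;
\item $f(x)+tz\subseteq f(x+tu)$ for some, and then for all smaller, $t>0$;
\item $\lambda^T(Au+Bz)\le0$ for all $\lambda$ active at $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inclusion in (b) says that
\[
t\,\lambda^T(Au+Bz)\le\min_{z'\in f(x)}\lambda^T(\delta-Ax-Bz')\qquad(\lambda\in\Lambda).
\]
The right side is zero for active $\lambda$ and positive otherwise. Since $\Lambda$ is finite, (b) and (c) are equivalent. Condition (c) defines a closed set, which is therefore $f'(x,u)$.
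\end{proof}

Fix $\bar x\in\dom f$ and let $z^*$ range over $K^-$. The four inequalities for infimizers require, for all $x\in\dom f$,
\[
\begin{array}{llll}
(SVI_I)& f'(\bar x,x-\bar x)\subseteq K,\qquad &(svi_I)&\forall z^*:\ \vp'_{z^*}(\bar x,x-\bar x)\ge0,\\[2pt]
(MVI_I)& 0\in f'(x,\bar x-x), &(mvi_I)&\forall z^*:\ \vp'_{z^*}(x,\bar x-x)\le0.
\end{array}
\]
The four inequalities for minimizers require, for all $x\in\dom f$ with $f(x)\ne f(\bar x)$,
\[
\begin{array}{llll}
(SVI_M)& 0\notin f'(\bar x,x-\bar x),\qquad &(svi_M)&\exists z^*:\ \vp'_{z^*}(\bar x,x-\bar x)>0,\\[2pt]
(MVI_M)& f'(x,\bar x-x)\not\subseteq K, &(mvi_M)&\exists z^*:\ \vp'_{z^*}(x,\bar x-x)<0.
\end{array}
\]
These are the conditions of \cite[Section 3]{CS} without the cases that are trivial in our setting. The omitted cases are infinite scalarizations, points outside $\dom f$, directions which leave $\dom f$ at once, and $f(\bar x)=Z$, which makes $f$ constant on its domain. We say that $(mvi_M)$ \emph{holds with} $M^*\subseteq K^-$ if $z^*$ can always be taken from $M^*$. We write $x(t)=\bar x+t(x-\bar x)$.

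\begin{lemma}\label{lem:equiv}
\begin{enumerate}[(a)]
\item Each of $(svi_I)$, $(MVI_I)$, $(mvi_I)$ holds if and only if $\{\bar x\}$ is an infimizer.
\item Each of $(SVI_M)$, $(svi_M)$ holds if and only if $f(x)=f(\bar x)$ for every $x\in\dom f$ such that $f(x(t))\supseteq f(\bar x)$ for some $t\in(0,1]$.
\item $(mvi_M)$ holds with $M^*$ if and only if $f$ is constant on
\[
L=\{x\in\dom f\mid\forall z^*\in M^*:\ \vp_{z^*}(x)\le\vp_{z^*}(\bar x)\}.
\]
In particular, $(mvi_M)$ holds if and only if $\bar x$ is a minimizer.
\end{enumerate}
\end{lemma}
\begin{proof}
The scalarizations are lower semicontinuous, so (a) is contained in \cite[Theorems 3.4 and 3.9, Proposition 3.8]{CS}.

Let $x\in\dom f$. The polyhedron $\{(t,z)\mid t\in[0,1],\ z\in f(x(t))\}$ has the form $\operatorname{co}V+(\{0\}\times K)$ with $V$ finite. Let $t_0$ be the least positive first coordinate in $V$. Then all functions $t\mapsto\vp_{z^*}(x(t))$ with $z^*\in K^-$ are affine on $[0,t_0]$. Together with \eqref{eq:incl} this gives (b) for $(svi_M)$. For $(SVI_M)$ it follows from Lemma \ref{lem:der}.

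If $x\notin L$, convexity gives $\vp'_{z^*}(x,\bar x-x)<0$ for some $z^*\in M^*$. This proves sufficiency in (c). Conversely, let $(mvi_M)$ hold with $M^*$ and let $x\in L$. For $z^*\in M^*$ the function $\vp_{z^*}(x(\cdot))$ is affine and nonincreasing on $[0,t_0]$. The inequality at $x(t_0)$ therefore forces $f(x(t_0))=f(\bar x)$. So these functions are constant on $[0,t_0]$, and by convexity and $x\in L$ they are constant on $[0,1]$. The inequality at $x$ now forces $f(x)=f(\bar x)$.
\end{proof}

\begin{lemma}\label{lem:solid}
Let $K$ have interior points and let $x,x+u\in\dom f$. Then $f'(x,u)\not\subseteq K$ if and only if $\vp'_{z^*}(x,u)<0$ for some outer facet normal $z^*$ of $K$.
\end{lemma}
\begin{proof}
If $z\in f'(x,u)\setminus K$, some facet normal has $z^*(z)>0$. Lemma \ref{lem:der} and \eqref{eq:incl} give $\vp'_{z^*}(x,u)\le-z^*(z)<0$.

Conversely, choose $t\in(0,1]$ and $z_0\in Z$ with $z^*(z_0)=\vp_{z^*}(x)-\vp_{z^*}(x+tu)>0$. Let $z_1$ be a relative interior point of the facet. Every element of $K^-$ is either a nonnegative multiple of $z^*$ or negative at $z_1$. For large $N$, the vector $z=z_0+Nz_1$ thus passes the finitely many tests in \eqref{eq:incl} with $x'=x+tu$. Hence $z/t\in f'(x,u)\setminus K$.
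\end{proof}

\subsection{Complexity classes}

\emph{Verification} asks whether a given rational $\bar x\in\dom f$ solves an inequality. \emph{Solvability} asks whether some $\bar x\in\dom f$ does. The number $n$ is part of the input, $q$ is fixed, and completeness refers to polynomial-time many-one reductions. Lower bounds pass from $q$ to $q+1$ on replacing $f(x)$ and $C$ by $f(x)\times\R_+$ and $C\times\R_+$.

Let $\Phi$ be a Boolean circuit whose inputs form $d$ blocks $c,a,b,\dots$. Call $c$ \emph{good} if
\[
\forall a\,\exists b\cdots:\ \Phi(c,a,b,\dots)=1,
\]
with $d-1$ alternating quantifiers. Deciding whether a given $c$ is good is $\Pi^p_{d-1}$-complete, and deciding whether a good $c$ exists is $\Sigma^p_d$-complete \cite{St,Wr}. Here $\Pi_1^p=\coNP$. An inequality \emph{encodes $d$ blocks} if one can compute in polynomial time an instance from $\Phi$, and a point $x^c$ from $\Phi$ and $c$, such that
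\begin{itemize}
\item $x^c$ is a solution if and only if $c$ is good;
\item there is no solution if no $c$ is good.
\end{itemize}
Its verification is then $\Pi^p_{d-1}$-hard and its solvability is $\Sigma^p_d$-hard.

The class $\Theta_2^p\subseteq\Sigma_2^p\cap\Pi_2^p$ consists of the problems solvable in polynomial time with nonadaptive queries to an $\NP$ oracle. It is closed under complements. Given circuits $\Phi_1,\dots,\Phi_{2n}$, it is $\Theta_2^p$-complete to decide whether, for some $j$, $\Phi_{2j-1}$ is satisfiable and $\Phi_{2j}$ is not \cite{Wa,BH}.

\begin{lemma}\label{lem:small}
Consider, for $x,x'\in\dom f$ and $z\in Z$, the relations
\[
z\in K,\qquad f(x)\subseteq f(x'),\qquad z\in f'(x,x'-x).
\]
\begin{enumerate}[(a)]
\item For rational arguments the first is in $\mathrm P$ and the other two are in $\coNP$.
\item In a fixed first-order formula built from these relations, with rational parameters, the quantifiers over $\dom f$ and $Z$ may be restricted to rational vectors of polynomially bounded length.
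\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first relation is a linear program. By \eqref{eq:farkas} and Lemma \ref{lem:der}, a failure of either of the others is certified by one $\lambda\in\Lambda$, and the certificate is checked by linear programming.

(b) We argue as in \cite{So}. Call a set in polynomial dimension \emph{short} if it is a Boolean combination of linear inequalities, arbitrary in number, each of polynomial encoding length. A short set is a union of relative interiors of polyhedra defined by such inequalities. By \cite[Theorem 10.2]{Sch}, a polyhedron has defining inequalities of polynomial length if and only if it has generating points and directions of polynomial length.

This has two consequences. First, a nonempty short set contains a rational point of polynomial length, namely the barycenter of a simplex of full dimension in one of these polyhedra. Second, coordinate projections of short sets are short, because projection commutes with taking the relative interior.

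In particular $K$, the graph of $f$ and the sets $\{x\mid\lambda\text{ is active at }x\}$ are short. Hence the three relations define short sets, the last one by Lemma \ref{lem:der}(c). So does every subformula of a fixed formula, also after rational values have been substituted. Now restrict the quantifiers one at a time, beginning with the outermost.
\end{proof}

\subsection{Set-valued functions from circuits}

A \emph{program} is a finite sequence of functions on $\R^{q-1}$. Each is a rational affine function, a rational multiple of an earlier one, or the sum or the minimum of two earlier ones. Maxima can be expressed as well, and all these functions are Lipschitz. A \emph{kernel} is a function
\[
g(p,x)=g_0(p)+\sum_{j=1}^nx_jg_j(p),
\]
given by a program which contains $g_0,\dots,g_n$.

A \emph{family} $(\ell_\omega)_{\omega\in\{0,1\}^m}$ consists of affine functions on $X$ with integer coefficients. It is given by a Boolean circuit which maps $\omega$ to the binary digits of the positive and negative parts of the coefficients. Members may be repeated, so $m$ can be increased at will, and we describe a family by listing its members.

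Let $\tau(\theta)=\max\{0,\min\{2\theta,2-2\theta\}\}$, with iterates $\tau^i$. For a given $m$ put $\rho=\tau^{m+1}$, and define $\omega(\theta)\in\{0,1\}^m$ by letting $\omega_i(\theta)=1$ exactly when $\tau^{i-1}(\theta)>\frac12$. Then $0\le\rho\le1$, and $\rho$ vanishes outside $(0,1)$ and at the multiples of $2^{-m}$. It equals $1$ at the odd multiples of $2^{-m-1}$ in $[0,1]$. For each $\alpha\in\{0,1\}^m$ exactly one of the latter points, denoted by $\theta^\alpha$, satisfies $\omega(\theta^\alpha)=\alpha$. It is obtained from $\frac12$ by applying the inverse branches of $\tau$ prescribed by $\alpha$.

\begin{lemma}\label{lem:kernel}
For families $(\ell_\omega)$ and $(\ell_{\alpha,\beta})$, the functions
\[
\langle\ell\rangle(\theta,x):=\rho(\theta)\,\ell_{\omega(\theta)}(x)\qquad\text{and}\qquad\min\{\rho(\theta),\rho(\eta)\}\,\ell_{\omega(\theta),\omega(\eta)}(x)
\]
are kernels, computable in polynomial time.
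\end{lemma}
\begin{proof}
On $[0,1]$ we have $\rho\le2^m(1-\tau^i)=2^m|2\tau^{i-1}-1|$ for $1\le i\le m$. Therefore, on all of $\R$,
\[
\rho\,\omega_i=\min\bigl\{\rho,\max\{0,2^m(2\tau^{i-1}-1)\}\bigr\}.
\]
For $0\le\mu\le\rho$ we also have $\mu\,\omega_i=\min\{\mu,\rho\,\omega_i\}$. So for $\mu=\rho(\theta)$, and for $\mu=\min\{\rho(\theta),\rho(\eta)\}$, a program computes $\mu$ times each input bit. For bits $e,e'$ we have $\mu(e\wedge e')=\min\{\mu e,\mu e'\}$ and $\mu(\neg e)=\mu-\mu e$. We can thus follow the circuit gate by gate and add up the binary digits.
\end{proof}

For $k\geq1$ let $W_k$ be the polytope of all $w=(w_0,\dots,w_k)\in[0,1]^{k+1}$ with $w_i\le2w_{i-1}$ and $w_i\le2-2w_{i-1}$ for $1\le i\le k$. We call $w$ an \emph{orbit} if $w_i=\tau^i(w_0)$ for all $i$. Put
\[
r(w)=\sum_{i=1}^k4^{-i}w_i,\qquad\pi_k=\sum_{i=1}^k4^{-i}\tau^i,\qquad G_k=\{(w_0,r(w))\mid w\in W_k\}.
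\]

\begin{lemma}\label{lem:polygon}
\begin{enumerate}[(a)]
\item $\pi_k$ has Lipschitz constant less than $1$. On $W_k$ we have $r(w)\le\pi_k(w_0)$, with equality exactly for orbits.
\item On $[0,1]$, $\pi_k$ is the linear interpolant of $\theta(1-\theta)$ at the multiples of $2^{-k}$. The interpolation points are the vertices of the polygon $G_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Lipschitz constant is at most $\sum_{i=1}^k2^{-i}$. So $\theta+\pi_{k-1}(\theta)$ is strictly increasing, where $\pi_0=0$. Induction gives
\[
4r(w)\le w_1+\pi_{k-1}(w_1)\le\tau(w_0)+\pi_{k-1}(\tau(w_0))=4\pi_k(w_0),
\]
together with the case of equality. As $G_k$ is convex and contains $[0,1]\times\{0\}$, it is the region between this segment and the graph of $\pi_k$. Iterating the identity $4\theta(1-\theta)=\tau(\theta)+\tau(\theta)(1-\tau(\theta))$ on $[0,1]$ gives
\[
\theta(1-\theta)=\pi_k(\theta)+4^{-k}\tau^k(\theta)(1-\tau^k(\theta)).
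\]
The last term vanishes at the multiples of $2^{-k}$, and $\pi_k$ is affine between them.
\end{proof}

From now on we regard $Z$ as the space of affine functions on $\R^{q-1}$. We fix a set $\Omega\subseteq\R^{q-1}$ and a cone $C$ as follows.
\[
\begin{array}{c|c|c|c}
q&\Omega&\text{points }p&C\\\hline
2&[0,1]&\theta&\R^2_+\\
3&G_k&(\theta,r)&\R^3_+\\
4&G_k\times\R&(\theta,r,\eta)&\R^3_+\times\{0\}
\end{array}
\]
For $q=2$ the coordinates of $z$ are its values at $0$ and $1$. For $q=3$ they are its values at $(0,0),(1,0),(0,1)$, the corners of a triangle containing $G_k$. For $q=4$ we take these three values at $\eta=0$ and the slope in $\eta$. For a function $g$ on $\Omega$ put
\[
[g]=\{z\in Z\mid z\ge g\text{ on }\Omega\}.
\]
In each case $C\subseteq[0]$. The formula
\begin{equation}\label{eq:touch}
\min_{z\in[g]}z(p)=g(p)
\end{equation}
holds for every $p\in\Omega$ if $g$ is a minimum of finitely many affine functions. It also holds if $\Omega$ is a polytope, $p$ is a vertex and $g$ is merely Lipschitz, say with constant $N$. To see this, add to $g(p)$ an affine function which vanishes at $p$ and is at least $N\|p'-p\|$ at all other vertices $p'$, hence at all $p'\in\Omega$.

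\begin{proposition}\label{prop:build}
Let $S\subseteq X$ be a nonempty rational polytope given by inequalities. Let $h,g^1,g^2$ be kernels, with $g^1=g^2=0$ if $q=4$. Put
\[
\kappa=h+\max\{0,g^1,g^2\},\qquad E=\{x\in S\mid g^1(\cdot,x)\le0\text{ and }g^2(\cdot,x)\le0\text{ on }\Omega\}.
\]
One can compute in polynomial time an instance with $\dom f=S$, $K=[0]$ and the following properties.
\begin{enumerate}[(a)]
\item For $\bar x\in E$ and $x\in S$, we have $f(\bar x)+z\subseteq f(x)$ if and only if $\kappa(\cdot,x)\le h(\cdot,\bar x)+z$ on $\Omega$.
\item If $\bar x\in E$, $x\in S$ and $h(\cdot,x)=h(\cdot,\bar x)$, then $f(x)\subseteq f(\bar x)$, with equality if and only if $x\in E$.
\item For $q\le3$, a point $\bar x\in S$ solves $(MVI_M)$ if and only if $f$ is constant on
\[
L(\bar x)=\{x\in S\mid\kappa(p,x)\le\kappa(p,\bar x)\text{ for all vertices $p$ of }\Omega\}.
\]
Moreover, $f(x)$ determines $\kappa(p,x)$ at these vertices.
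\end{enumerate}
\end{proposition}
\begin{proof}
Write every function of the programs as $\chi=\chi^+-\chi^-$, where $\chi^\pm$ belong to a program without negative multiples. Sums and multiples cause no difficulty, and
\[
\min\{\chi_1,\chi_2\}=\min\{\chi_1^++\chi_2^-,\ \chi_2^++\chi_1^-\}-(\chi_1^-+\chi_2^-).
\]
The new program $\gamma_1,\dots,\gamma_l$ has linear length and consists of concave functions. Each of the kernels $h$, $h+g^1$, $h+g^2$ is a combination of the $\gamma_i$ with weights affine in $x$. Since $S$ is bounded, we can compute $N$ such that adding $\gamma=N\sum_i\gamma_i$ makes all weights nonnegative on $S$. For $x\in S$ define
\[
f(x)=[\gamma+\kappa(\cdot,x)],
\]
and put $f(x)=\emptyset$ otherwise. For $x\in S$ this is a nonempty intersection of three sets of the form $[\sum_it_i(x)\gamma_i]$, with affine weights $t_i(x)\ge0$. Its recession cone is $[0]$.

To obtain the form \eqref{eq:f}, introduce a variable $s_i$ for each $\gamma_i$. According to the step which defines $\gamma_i$, impose $s_i\le\gamma_i(p)$ for an affine function, $s_i\le\alpha s_j$ for a multiple, $s_i\le s_j+s_{j'}$ for a sum, and $s_i\le s_j$, $s_i\le s_{j'}$ for a minimum. Add the condition $p\in\Omega$, using the variables of $W_k$ if $q\ge3$. Every solution of this system has $s_i\le\gamma_i(p)$ for all $i$, and equality throughout is feasible for each $p\in\Omega$.

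Hence $z\in[\sum_it_i(x)\gamma_i]$ if and only if the system implies $z(p)-\sum_it_i(x)s_i\ge0$. The coefficients of this inequality are affine in $(x,z)$. By the affine form of Farkas' lemma, the implication is expressed by a linear system of polynomial size in $x$, $z$ and the multipliers.

For $\bar x\in E$ we have $f(\bar x)=[\gamma+h(\cdot,\bar x)]$, and the function in brackets is concave and piecewise linear. So \eqref{eq:touch} gives (a). In (b) the inclusion follows from $\kappa\ge h$, and the case of equality from (a).

For $q\le3$ the cone $K$ has interior points, and its outer facet normals are the functionals $z\mapsto-z(p)$ for the vertices $p$ of $\Omega$. By \eqref{eq:touch} the corresponding scalarizations are $\gamma(p)+\kappa(p,\cdot)$. Lemmas \ref{lem:solid} and \ref{lem:equiv}(c) now give (c).
\end{proof}

Kernels which are not specified in an application are zero. With four criteria the derivative alone expresses two quantifiers.

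\begin{proposition}\label{prop:four}
From a family of linear forms $(\ell_{\alpha,\beta})_{\alpha,\beta\in\{0,1\}^m}$ one can compute in polynomial time an instance with $q=4$, $C=\R^3_+\times\{0\}$ and $\dom f=[0,1]^n$, in which distinct points of $\dom f$ have incomparable values and, for $x,x+u\in\dom f$,
\[
f'(x,u)\not\subseteq K\iff\exists\alpha\,\forall\beta:\ \ell_{\alpha,\beta}(u)<0.
\]
\end{proposition}
\begin{proof}
Increasing $m$, add an index $\alpha$ whose forms are $\pm u_1,\dots,\pm u_n$. This does not change the right side. Let $\Omega=G_{m+1}\times\R$ and $\mu=\min\{\rho(\theta),\rho(\eta)\}$. Apply Proposition \ref{prop:build} with $S=[0,1]^n$ and
\[
h(p,u)=(\rho(\theta)-\mu)\,\ell_{\omega(\theta),0}(u)+\mu\,\ell_{\omega(\theta),\omega(\eta)}(u),
\]
which is a kernel by Lemma \ref{lem:kernel}. Part (a) of the proposition and Lemma \ref{lem:der} give $f'(x,u)=[h(\cdot,u)]$. Since $h(\cdot,u)$ is bounded, the elements of this set, like those of $K$, do not depend on $\eta$. Considering $\eta=\theta^\beta$, we find
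\[
\bar h(\theta,u):=\sup_\eta h(p,u)=\rho(\theta)\max_\beta\ell_{\omega(\theta),\beta}(u).
\]
This function is Lipschitz in $\theta$, being a supremum of uniformly Lipschitz functions.

Thus $f'(x,u)$ consists of the affine majorants of $\bar h(\cdot,u)$ on $G_{m+1}$, and $K$ of the affine functions that are nonnegative at its vertices. By \eqref{eq:touch}, $f'(x,u)\not\subseteq K$ if and only if $\bar h(\cdot,u)$ is negative at a vertex. Its value at the vertex over $\theta^\alpha$ is $\max_\beta\ell_{\alpha,\beta}(u)$, and it vanishes at the other vertices. This proves the equivalence. Finally, $f(x)\subseteq f(x+u)$ means $\bar h(\cdot,u)\le0$, and then the added index gives $u=0$.
\end{proof}

\section{Main Results}

We begin with the inequalities for infimizers. Three of them lie on the first level of the hierarchy.

\begin{theorem}\label{thm:inf}
For $q\ge2$, verification and solvability of $(svi_I)$, $(MVI_I)$ and $(mvi_I)$ are $\coNP$-complete. Hardness holds for $C=\R^q_+$.
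\end{theorem}
\begin{proof}
Verification is in $\coNP$ by Lemmas \ref{lem:equiv}(a) and \ref{lem:small}. By \eqref{eq:farkas}, the solutions are the points $\bar x$ with
\[
\lambda^TA\bar x+\max\{\lambda^TBz\mid x\in\dom f,\ z\in f(x)\}\le\lambda^T\delta\qquad(\lambda\in\Lambda).
\]
The maxima are finite because $\dom f$ is bounded. If there is no solution, then by Helly's theorem at most $n+1$ of these inequalities are already inconsistent. This certificate is checked by linear programming.

For hardness, apply Proposition \ref{prop:build} with $q=2$, $S=[0,1]$ and $h=\langle\ell\rangle$, where the family has the members $\pm\Phi(a)x$. If the circuit $\Phi$ is unsatisfiable, then $f$ is constant on $S$. Otherwise its values on $S$ are pairwise incomparable.
\end{proof}

For a vertex $c$ of the unit cube and $u\in X$, write $u_j^c=(1-2c_j)u_j$. The feasible directions of the cube at $c$ are those with $u^c\ge0$. For every point $\bar x$ of the cube there is a vertex all of whose feasible directions are feasible at $\bar x$: take $c_j=\bar x_j$ whenever $\bar x_j\in\{0,1\}$.

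\begin{theorem}\label{thm:SVII}
For $q\ge4$, verification of $(SVI_I)$ is $\Pi_2^p$-complete and solvability is $\Sigma_3^p$-complete.
\end{theorem}
\begin{proof}
The inequality says that for all $x\in\dom f$ and $z\in Z$, either $z\in K$ or $z\notin f'(\bar x,x-\bar x)$. Lemma \ref{lem:small} gives both upper bounds.

Given $\Phi(c,a,b)$ with $c\in\{0,1\}^n$, apply Proposition \ref{prop:four} with $\alpha=(c,a)$, $\beta=(b,j)$ and
\[
\ell_{\alpha,\beta}(u)=-(1-\Phi(c,a,b))\,u^c_j.
\]
Then $\bar x$ is a solution if and only if no feasible direction at $\bar x$ lies in an open orthant $\{u\mid\forall j:\ u^c_j>0\}$ for which $c$ is not good. So the vertex $x^c=c$ is a solution exactly when $c$ is good. If any point is a solution, then some vertex is. Thus $(SVI_I)$ encodes three blocks.
\end{proof}

We turn to minimizers. The following system will be used twice. Let $\Phi(c,a,b)$ be a circuit with $c,a\in\{0,1\}^k$. Let $S$ be the box of all $x=(w,v,s,\nu)$ with $w,v\in[0,1]^k$, $s\in[0,1]$ and $|\nu|\le k+2$. Put
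\[
\Delta_a(v,s)=\sum_{a_j=0}v_j+\sum_{a_j=1}(s-v_j),
\]
so that $\Delta_c(w,1)=\|w-c\|_1$. Consider the inequalities
\begin{equation}\label{eq:first}
\begin{aligned}
v_j&\le s&&\text{for all }j,\\
\pm\nu&\le s+\Delta_c(w,1)&&\text{for all }c,\\
s&\le\Delta_a(v,s)+\Delta_c(w,1)\quad&&\text{for all $c,a,b$ with }\Phi(c,a,b)=1,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:second}
2s-1\le\Delta_a(v,s)\quad\text{for all }a.
\end{equation}
Each of the two systems has the form $\ell_\omega(x)\le0$ for a family; the last line of \eqref{eq:first} is multiplied by $\Phi(c,a,b)$ for this purpose. Let $P_w$ be the set of points of $S$ with first component $w$ which satisfy \eqref{eq:first}. The point $x^w=(w,0,0,0)$ lies in $P_w$ and satisfies \eqref{eq:second} strictly.

\begin{lemma}\label{lem:slice}
For $c\in\{0,1\}^k$, the set $P_c$ is cut out of $\{x\in S\mid w=c\}$ by inequalities which are homogeneous in $(v,s,\nu)$ and include $|\nu|\le s$. All points of $P_c$ satisfy \eqref{eq:second} if and only if $c$ is good.
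\end{lemma}
\begin{proof}
We have $\Delta_a(v,s)\ge0$ when $0\le v_j\le s$ for all $j$, and $\Delta_{c'}(c,1)\ge1\ge s$ when $c'\ne c$. So for $w=c$ the system \eqref{eq:first} reduces to $v_j\le s$, $|\nu|\le s$, and $s\le\Delta_a(v,s)$ for those $a$ which admit some $b$ with $\Phi(c,a,b)=1$. If $c$ is good, this implies \eqref{eq:second}, since $2s-1\le s$. If some $a$ admits no $b$, then $(c,a,1,0)$ lies in $P_c$ and violates \eqref{eq:second}.
\end{proof}

In both applications, $h$ will be the kernel of the family $\pm w_1,\dots,\pm w_k$. For $\bar x\in E$ and $x\in S$, with first components $\bar w$ and $w$, Proposition \ref{prop:build}(a),(b) then give
\begin{equation}\label{eq:dominate}
f(x)\supseteq f(\bar x)\iff\bigl(w=\bar w\text{ and }x\in E\bigr)\iff f(x)=f(\bar x).
\end{equation}

\begin{theorem}\label{thm:SVIM}
For $q\ge2$, verification of $(SVI_M)$ and $(svi_M)$ is $\Pi_2^p$-complete and solvability is $\Sigma_3^p$-complete. Hardness holds for $C=\R_+^q$.
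\end{theorem}
\begin{proof}
The two inequalities are equivalent by Lemma \ref{lem:equiv}(b). Lemma \ref{lem:small}, applied to $(SVI_M)$, gives the upper bounds.

Apply Proposition \ref{prop:build} with $q=2$, with $S$ and $h$ as above, and with $g^1$ the kernel of the combined system \eqref{eq:first}, \eqref{eq:second}. Then $E$ is the solution set of that system in $S$. A point $\bar x=(\bar w,\bar v,\bar s,\bar\nu)$ outside $E$ is no solution, because $f(x^{\bar w})\supsetneq f(\bar x)$ by Proposition \ref{prop:build}(b).

Let $\bar x\in E$. By \eqref{eq:dominate} and Lemma \ref{lem:equiv}(b), $\bar x$ is a solution if and only if every segment from $\bar x$ in $S\cap\{w=\bar w\}$ which has an initial piece in $E$ also ends in $E$. Put $\varepsilon=\bar s+\min_c\Delta_c(\bar w,1)\le k+1$. The line through $\bar x$ in the direction of $\nu$ meets $E$ in the interval $|\nu|\le\varepsilon$. If $\varepsilon>0$, one of the two segments to $\nu=\pm(k+2)$ violates the condition.

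So every solution is of the form $x^c$ with $c\in\{0,1\}^k$. By Lemma \ref{lem:slice}, the segment from $x^c$ to a point $x\in S\cap\{w=c\}$ has an initial piece in $E$ exactly when $x\in P_c$. Hence $x^c$ is a solution if and only if $P_c\subseteq E$, that is, if and only if $c$ is good. This encodes three blocks.
\end{proof}

The scalarized Minty inequality lies in a smaller class than the Stampacchia inequalities.

\begin{theorem}\label{thm:mvi}
Every instance has a solution of $(mvi_M)$. For $q\ge2$, verification is $\Theta_2^p$-complete. Hardness holds for $C=\R^q_+$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:equiv}(c) the solutions are the minimizers. Their existence is known (compare \cite{LS,Lo}): by \eqref{eq:incl}, any minimum point of $\sum_{\lambda\in\Lambda}\vp_{B^T\lambda}$ on $\dom f$ is one.

For the upper bound, let $\bar x+V$ be the affine hull of the convex set $Q=\{x\mid f(x)\supseteq f(\bar x)\}$. We claim that $\bar x$ fails to be a minimizer if and only if
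\begin{equation}\label{eq:hull}
\exists x\in\bar x+V:\quad f(x)\not\subseteq f(\bar x).
\end{equation}
Necessity is clear. Given such an $x$, choose $z^*\in K^-$ with $\vp_{z^*}(x)<\vp_{z^*}(\bar x)$, and a relative interior point $x'$ of $Q$. For small $t>0$ the point $x''=(1-t)x'+tx$ lies in $Q$, and $\vp_{z^*}(x'')<\vp_{z^*}(\bar x)$. This proves the claim.

By Lemma \ref{lem:der}, the feasible directions of $Q$ at $\bar x$ are given by $\lambda^TAu\le0$ for the active $\lambda$. So $V^\perp$ is the lineality space of the cone generated by the corresponding vectors $A^T\lambda$. Call a list of at most $2n^2$ active $\lambda$, possibly empty, \emph{balanced} if the convex cone generated by its vectors $A^T\lambda$ is a linear subspace. This can be checked in polynomial time. Such a subspace lies in $V^\perp$. Moreover $V^\perp$ itself occurs, by Carath\'eodory's theorem applied to the vectors of a basis and their negatives.

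For each $j=0,\dots,n$ we ask the oracle two questions. Is there a balanced list whose subspace has dimension $j$? Is there such a list together with a point $x$ for which $x-\bar x$ is orthogonal to the subspace and $f(x)\not\subseteq f(\bar x)$? Both are in $\NP$; for the second, guess also the violated inequality of $f(\bar x)$ and solve a linear program. At the largest $j$ for which the first answer is yes, the second answer decides \eqref{eq:hull}.

For hardness, apply Proposition \ref{prop:build} with $q=2$, $S=[0,1]^n$ and $h=\langle\ell\rangle$, where the members are $\Phi_{2j}(a)x_j$ and $-\Phi_{2j-1}(a)x_j$. The origin fails to be a minimizer if and only if, at some $x\in S$, all members are nonpositive and one is negative. This happens exactly when, for some $j$, $\Phi_{2j-1}$ is satisfiable and $\Phi_{2j}$ is not.
\end{proof}

For the set-valued Minty inequality the level depends on the number of criteria.

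\begin{theorem}\label{thm:main}
Let $q\ge2$ and $d=\min\{q,4\}$. Verification of $(MVI_M)$ is $\Pi^p_{d-1}$-complete and solvability is $\Sigma^p_d$-complete. For instances in which $C$ has interior points the same holds with $d=\min\{q,3\}$, and then hardness holds for $C=\R^q_+$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} By Lemma \ref{lem:small}(b), a solvable inequality has a solution of polynomial length. So it suffices to treat verification, and there only test points $x$ of polynomial length matter. The inequality reads
\[
\forall x\in\dom f\ \exists z:\quad f(x)=f(\bar x)\ \vee\ \bigl(z\notin K\wedge z\in f'(x,\bar x-x)\bigr).
\]
By Lemma \ref{lem:small} it is in $\Pi_3^p$ for every $q$. For the sharper bounds recall that the dimension of a projected polyhedron can be computed by linear programming.

Suppose that $K$ has interior points. By Lemma \ref{lem:solid}, the relation $f'(x,\bar x-x)\not\subseteq K$ is in $\NP$. Indeed, guess $\lambda$, check that $z^*=B^T\lambda$ defines a facet of $K$, and check that the minimum of $\vp_{z^*}$ between $x$ and $\bar x$ is less than $\vp_{z^*}(x)$. Verification is then in $\Pi_2^p$.

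Suppose that $q\le3$ and $\dim K\le2$. Then $K$ is an intersection of at most six half-spaces. If $f'(x,\bar x-x)\subseteq K$, then by Helly's theorem at most $24$ of the inequalities in Lemma \ref{lem:der}(c) already define a subset of $K$. We guess them, compute generating points and directions of this subset, and test these for membership in $K$. So the inclusion is in $\NP$, and verification is in $\coNP$.

The second case covers $q=2$, and the two cases together cover $q=3$.

\medskip
\emph{Two criteria encode two blocks.} Let $\Phi(c,a)$ be given, with $c\in\{0,1\}^k$. For $w\in W_k$ put
\[
\sigma_c(w)=\sum_{c_i=0}(2w_{i-1}-w_i)+\sum_{c_i=1}(2-2w_{i-1}-w_i).
\]
All terms are nonnegative. Apply Proposition \ref{prop:build} with $x=(w,\nu)\in S=W_k\times[0,1]$, with $h(\theta,x)=(1-2\theta)w_0-r(w)$, and with $g^1=\langle\ell\rangle$ for
\[
\ell_{(c,a)}(x)=(1-\Phi(c,a))\,(\nu-2^k\sigma_c(w)).
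\]
Since $g^1$ vanishes at $\theta=0$ and $\theta=1$, we have
\[
L(\bar w,\bar\nu)=\{(w,\nu)\in S\mid r(w)-r(\bar w)\ge|w_0-\bar w_0|\}.
\]
We use Lemma \ref{lem:polygon}(a). If $\bar w$ is not an orbit, then the orbit of $\bar w_0$ gives a point of this set at which $\kappa(0,\cdot)$ is strictly smaller. So $(\bar w,\bar\nu)$ is no solution. If $\bar w$ is an orbit, the set equals $\{\bar w\}\times[0,1]$. As $(\bar w,0)\in E$, Proposition \ref{prop:build}(b) shows that $f$ is constant on it exactly when $(\bar w,1)\in E$. The solutions are therefore the points $(\bar w,\bar\nu)$ such that $\bar w$ is an orbit and
\[
\sigma_c(\bar w)\ge2^{-k}\quad\text{for every $c$ which is not good.}
\]
Every orbit has $\sigma_c(\bar w)=0$ for some $c$, so there is no solution if no $c$ is good. Let $w^c$ be the orbit of $\theta^c$, which is an odd multiple of $2^{-k-1}$. Then $\sigma_c(w^c)=0$. If $c'_i\ne c_i$, the $i$th term of $\sigma_{c'}(w^c)$ is $|4w^c_{i-1}-2|\ge2^{1-k}$. Hence $x^c=(w^c,0)$ is a solution if and only if $c$ is good.

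\medskip
\emph{Three criteria encode three blocks.} We return to the box $S$, the sets $P_w$ and the points $x^w$ of Lemma \ref{lem:slice}. Choose $m$ large enough. Let $h$ and $g^1$ be the kernels of the family $\pm w_j$ and of the system \eqref{eq:first}, both indexed by $m$ bits. Let $g^2$ be the kernel of \eqref{eq:second} together with $\pm\nu\le s$, indexed by $m+1$ bits. Apply Proposition \ref{prop:build} with $\Omega=G_{m+1}$. All points $x^w$ lie in $E$.

Because of the additional bit, $g^2$ vanishes at every vertex of $\Omega$. At the vertex over $\theta^\alpha$, $\alpha\in\{0,1\}^m$, we have
\[
\kappa=\pm w_j+\max\{0,\ell_\alpha(x)\},
\]
where $\ell_\alpha$ belongs to \eqref{eq:first} and the sign and $j$ depend on $\alpha$. At the other vertices $\kappa=0$. It follows that $L(\bar x)\supseteq P_{\bar w}$ for every $\bar x$ with first component $\bar w$. Since every $\pm w_j$ and every inequality of \eqref{eq:first} occurs, it also follows that $L(x^w)=P_w$.

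By \eqref{eq:dominate}, $f$ is constant on $P_w$ if and only if $P_w\subseteq E$. If $w\notin\{0,1\}^k$, this inclusion fails at $(w,0,0,\nu)$ for small $\nu>0$. For $w=c\in\{0,1\}^k$ it holds exactly when $c$ is good, by Lemma \ref{lem:slice}. So $x^c$ is a solution if and only if $c$ is good, and every solution has a good first component.

\medskip
\emph{Four criteria encode four blocks.} Let $\Phi(c,a,b,e)$ be given. Adding unused inputs, assume that $c=(c_0,\dots,c_k)$ and $a=(a_1,\dots,a_k)$. Let $X=\R^{k+1}$, $N=3(k+1)$ and $s^c(u)=\sum_{j=0}^ku^c_j$. Let $V_{c,a}$ be the open cone on which all the forms
\begin{equation}\label{eq:forms}
\begin{aligned}
&Nu_j^c+s^c(u)&&(0\le j\le k),\\
&N(2a_j-1)(u^c_j-u^c_0)+s^c(u)\quad&&(1\le j\le k)
\end{aligned}
\end{equation}
are positive. These cones have two properties.

First, every $u\ne0$ with $u^c\ge0$ lies in some $V_{c,a}$. Indeed $s^c(u)>0$, and we may take $a_j=1$ exactly when $u_j^c\ge u_0^c$.

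Second, the vector $u$ with $u^c_0=2$ and $u_j^c=1+2a_j$ for $j\geq 1$ lies in no $V_{c',a'}$ other than $V_{c,a}$. Suppose that $u\in V_{c',a'}$. Since $s^{c'}(u)\le N$, the first group of forms gives $u^{c'}_j>-1$ for all $j$. As $|u_j|\ge1$, we get $c'=c$. The second group then gives $(2a'_j-1)(2a_j-1)>-1$, so $a'=a$.

Apply Proposition \ref{prop:four} with $\alpha=(c,a,b)$. The index $\beta$ consists of $e$ and the number of one form in \eqref{eq:forms}, and $\ell_{\alpha,\beta}$ is $\Phi(c,a,b,e)$ times that form. Distinct points have distinct values. So $\bar x$ is a solution if and only if every other point $x$ of the cube admits an $\alpha$ with $\ell_{\alpha,\beta}(x-\bar x)>0$ for all $\beta$. Equivalently, every nonzero feasible direction at $\bar x$ lies in
\[
\bigcup\,\{V_{c,a}\mid\exists b\,\forall e:\ \Phi(c,a,b,e)=1\}.
\]
By the two properties, the vertex $x^c=c$ is a solution exactly when $c$ is good. If any point is a solution, then some vertex is.
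\end{proof}

\begin{remark}
The table collects the results for the instances of Section 2.1. Each problem is complete for the class shown.
\[
\begin{array}{l|c|c|c}
\text{inequality}&\text{criteria}&\text{verification}&\text{solvability}\\\hline
(svi_I),\ (mvi_I),\ (MVI_I)&q\ge2&\coNP&\coNP\\
(SVI_I)&q\ge4&\Pi_2^p&\Sigma_3^p\\
(svi_M),\ (SVI_M)&q\ge2&\Pi_2^p&\Sigma_3^p\\
(mvi_M)&q\ge2&\Theta_2^p&\text{always solvable}\\
(MVI_M)&q=2&\coNP&\Sigma_2^p\\
(MVI_M)&q=3&\Pi_2^p&\Sigma_3^p\\
(MVI_M)&q\ge4&\Pi_3^p&\Sigma_4^p
\end{array}
\]
\end{remark}

In \cite{CS} the implications $(svi_I)\Rightarrow(SVI_I)$ and $(MVI_M)\Rightarrow(mvi_M)$ are reversed under strong regularity, while $(SVI_M)$ is shown to be sufficient but not necessary for minimality. We can now say what exact converses would cost.

\begin{corollary}\label{cor:limit}
Given an instance and a rational $\bar x\in\dom f$, it is
\begin{enumerate}[(a)]
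\item $\Sigma_2^p$-complete, for $q\ge4$, to decide whether $(SVI_I)\Rightarrow(svi_I)$ holds at $\bar x$;
\item $\Pi_2^p$-complete, for $q\ge2$, to decide whether minimality of $\bar x$ implies $(SVI_M)$ at $\bar x$;
\item $\Pi_2^p$-complete for $q=3$, and $\Pi_3^p$-complete for $q\ge4$, to decide whether $(mvi_M)\Rightarrow(MVI_M)$ holds at $\bar x$.
\end{enumerate}
Unless the polynomial hierarchy collapses, verification of $(MVI_M)$ with $C=\R^3_+$ has no polynomial-time reduction to verification of $(mvi_M)$, even if the number of criteria may grow. The same holds for $(SVI_I)$ with $q=4$ and $(svi_I)$.
\end{corollary}
\begin{proof}
The upper bounds follow from the table. In the instances of Proposition \ref{prop:four} every point of the domain is a minimizer and no singleton is an infimizer. In the instances built on Lemma \ref{lem:slice} every $x^c$ is a minimizer, by \eqref{eq:dominate}. So at the points $x^c$ of our reductions, the implication in (a) holds exactly when $c$ is not good, and those in (b) and (c) hold exactly when $c$ is good. The upper bounds in Theorems \ref{thm:inf} and \ref{thm:mvi} did not use that $q$ is fixed. Hence either reduction would give $\Pi_2^p\subseteq\Theta_2^p\subseteq\Sigma_2^p$.
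\end{proof}

\section{Application to vector optimization}

Let $f(x)=\psi(x)+C$ on a polytope, where $\psi$ is linear and $C$ is given by inequalities $z_i^*(z)\le0$, $i=1,\dots,m$. Then $f'(x,u)=\psi(u)+C$ in feasible directions. In accordance with \cite[Section 4]{CS}, both $(MVI_M)$ and $(mvi_M)$ say that $\bar x$ is efficient, and for rational data one linear program tests this. So Theorems \ref{thm:mvi} and \ref{thm:main} describe effects that are absent from linear vector optimization.

The link between the two settings in \cite{CS} is Theorem 3.22 there, which derives minimality from $(mvi_M)$ with a finite set $M^*$ and lower semicontinuity. In the vector case one can take $M^*=\{z_1^*,\dots,z_m^*\}$. For a minimizer of any instance one can take $M^*=\{B^T\lambda\mid\lambda\in\Lambda\}$, by \eqref{eq:incl} and Lemma \ref{lem:equiv}(c). This replaces $f$ by a vector problem with possibly exponentially many objectives. Such growth cannot be avoided, even with two variables and two criteria.

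\begin{proposition}
For each $k\ge1$ there is an instance with $X=Z=\R^2$ and $C=\R^2_+$, given by $O(k)$ inequalities with coefficients of $O(k)$ bits, and a minimizer $\bar x$, such that $(mvi_M)$ holds at $\bar x$ with $M^*$ only if $|M^*|\ge2^{k-1}$.
\end{proposition}
\begin{proof}
Let $\Omega=[0,1]$ and regard $x\in[0,1]^2$, like $z$, as an affine function on $\Omega$. Define
\[
f(x)=[\pi_k]\cap[2\pi_k-x]=\bigl[\pi_k+\max\{0,\pi_k-x\}\bigr].
\]
Then $z\in f(x)$ says that $z(w_0)\ge r(w)$ and $z(w_0)+x(w_0)\ge2r(w)$ on $W_k$. Farkas' lemma gives a description of the stated size. For $\bar x=(1,1)$ the value $f(\bar x)=[\pi_k]$ contains all other values.

Let $\theta\in(0,1)$ be an odd multiple of $2^{-k}$. Let $x$ be the tangent to $p(1-p)$ at $\theta$, lowered by $4^{-k}$. Its coordinates $\theta^2-4^{-k}$ and $(1-\theta)^2-4^{-k}$ lie in $[0,1]$. At each multiple $p$ of $2^{-k}$ in $[0,1]$ we have $\pi_k(p)-x(p)=4^{-k}-(p-\theta)^2$. So $\max\{0,\pi_k-x\}$ is a hat function of height $4^{-k}$, which is positive exactly on
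\[
J_\theta=(\theta-2^{-k},\theta+2^{-k}).
\]
The second differences of $\pi_k$ on this grid equal $-2\cdot4^{-k}$, so adding the hat function preserves concavity. By \eqref{eq:touch}, $f(x)\ne f(\bar x)$, and the scalarization by $z\mapsto-z(p)$ distinguishes $x$ from $\bar x$ only if $p\in J_\theta$.

Every nonzero element of $K^-$ is a positive multiple of exactly one such functional. By Lemma \ref{lem:equiv}(c), $M^*$ needs an element for each of the $2^{k-1}$ disjoint intervals $J_\theta$.
\end{proof}

\section{Conclusion}

For polyhedral convex functions with bounded domain, the gaps between the inequalities of \cite{CS} can be measured exactly. In particular, no necessary and sufficient substitute for strong regularity can be tested in polynomial time, even with an $\NP$ oracle, unless the polynomial hierarchy collapses.

The auxiliary variables in \eqref{eq:f} are essential to the higher lower bounds. Without them $\Lambda$ has polynomial size, and all eight verification problems are in $\coNP$. Our reductions beyond $\coNP$ also let the number $n$ of variables grow. We leave open the classification for fixed $n$, and that of $(SVI_I)$ for $q\le3$.

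\begin{thebibliography}{99}

\bibitem{BH} S.~R. Buss and L. Hay, On truth-table reducibility to SAT, \emph{Inform. and Comput.} 91 (1991), 86--102.

\bibitem{CHS} G.~P. Crespi, A.~H. Hamel and C. Schrage, A Minty variational principle for set optimization, arXiv:1403.2898.

\bibitem{CRS} G.~P. Crespi, M. Rocca and C. Schrage, Variational inequalities characterizing weak minimality in set optimization, arXiv:1407.4292.

\bibitem{CS} G.~P. Crespi and C. Schrage, Set-optimization meets variational inequalities, arXiv:1303.4212.

\bibitem{FO} R.~M. Freund and J.~B. Orlin, On the complexity of four polyhedral set containment problems, \emph{Math. Programming} 33 (1985), 139--145.

\bibitem{Gi} F. Giannessi, On Minty variational principle, in \emph{New Trends in Mathematical Programming}, Kluwer, 1998, 93--99.

\bibitem{HeLo} C. Hertrich and G. Loho, Neural networks and (virtual) extended formulations, arXiv:2411.03006.

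\bibitem{HL} F. Heyde and A. L\"ohne, Solution concepts in vector optimization: a fresh look at an old story, \emph{Optimization} 60 (2011), 1421--1440.

\bibitem{Je} R.~G. Jeroslow, The polynomial hierarchy and a simple model for competitive analysis, \emph{Math. Programming} 32 (1985), 146--164.

\bibitem{Ke} K. Kellner, Containment problems for projections of polyhedra and spectrahedra, arXiv:1509.02735.

\bibitem{KM} V. Klee and G.~J. Minty, How good is the simplex algorithm?, in \emph{Inequalities III}, Academic Press, 1972, 159--175.

\bibitem{Lo} A. L\"ohne, A solution method for arbitrary polyhedral convex set optimization problems, arXiv:2310.06602.

\bibitem{LS} A. L\"ohne and C. Schrage, An algorithm to solve polyhedral convex set optimization problems, arXiv:1210.0729.

\bibitem{PKGH} M. Poss, J. Kurtz, M. Goerigk and D. Henke, The complexity landscape of robust (integer) linear programming, arXiv:2608.21574.

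\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{So} E.~D. Sontag, Real addition and the polynomial hierarchy, \emph{Inform. Process. Lett.} 20 (1985), 115--120.

\bibitem{St} L.~J. Stockmeyer, The polynomial-time hierarchy, \emph{Theoret. Comput. Sci.} 3 (1976), 1--22.

\bibitem{SC1} N. Sugishita and M. Carvalho, Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126.

\bibitem{SC2} N. Sugishita and M. Carvalho, Decision problems in multilevel linear programming, arXiv:2605.04929.

\bibitem{Wa} K.~W. Wagner, More complicated questions about maxima and minima, and some closures of NP, \emph{Theoret. Comput. Sci.} 51 (1987), 53--80.

\bibitem{Wr} C. Wrathall, Complete sets and the polynomial-time hierarchy, \emph{Theoret. Comput. Sci.} 3 (1976), 23--33.

\bibitem{Ya} D. Yarotsky, Error bounds for approximations with deep ReLU networks, \emph{Neural Networks} 94 (2017), 103--114.

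\bibitem{ZNL} L. Zhang, G. Naitzat and L.-H. Lim, Tropical geometry of deep neural networks, in \emph{Proceedings of the 35th International Conference on Machine Learning}, 2018.

\end{thebibliography}
\end{document}
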